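\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,urlcolor=black,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\pmx}{PropMX}
\newcommand{\pmxz}{PropMX$_0$}
\newcommand{\pavg}{PropAvgX$_0$}

\title{Almost Proportional Allocations of an Arbitrary Additive Mixed Manna among Equally Entitled Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible items among equally entitled agents whose valuations are additive and have arbitrary signs. Livanos, Mehta and Murhekar introduced proportionality up to the maximin good or any bad (\pmx, and the stronger \pmxz) for this setting. They obtained \pmxz{} when the agents agree on which items are bads, and \pmx{} when all agents who value an item positively value it equally.

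We remove these restrictions. For every instance, we compute each of the following in strongly polynomial time:
\begin{itemize}
\item A \pmxz{} allocation. The guarantee holds even if the maximin good is replaced by the \emph{average}, over the other agents' bundles, of the least valuable good.
\item A possibly different \pmx{} allocation that is non-wasteful, and in which every agent who holds a bad reaches her proportional share by dropping any one of her bads.
\end{itemize}
With unequal entitlements, \pmx{} can be unattainable even for three agents and three goods.
\end{abstract}

\section{Introduction}\label{sec:intro}

Proportionality, which goes back to Steinhaus~\cite{Steinhaus}, asks that each of $n$ agents receive at least a $1/n$ fraction of her value for everything that is being divided. We study it for an indivisible \emph{mixed manna}. Here valuations are additive, all items must be assigned, and one agent may regard an item as a good while another regards it as a bad. A course that some lecturers enjoy teaching and others avoid is an item of this kind.

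Indivisibility can make proportionality impossible, so an agent is usually allowed to fall short of her share by the value of one item. The strength of the guarantee depends on which item this is. For bads, it can be the least costly bad in her own bundle (PropX)~\cite{Moulin,LiLiWu}. For goods, the least valuable good outside her bundle is not always enough~\cite{Moulin,AMS}. Baklanov et al.~\cite{BGGS1,BGGS2} therefore take the least valuable good in each of the other bundles, and show that the largest of these values suffices (PropM). Kobayashi and Mahara~\cite{KM} show that their average suffices (PropAvg).

Livanos, Mehta and Murhekar~\cite{LMM} joined PropM and PropX into \emph{proportionality up to the maximin good or any bad} (\pmx). Its stronger variant \pmxz{} counts items of value zero as goods. They compute a \pmxz{} allocation for \emph{separable} instances, where all agents have the same set of bads \cite[Theorem~4]{LMM}. They also compute a \pmx{} allocation for \emph{restricted mixed goods}, where each item has at most one positive value across the agents, and a \pmxz{} allocation if that value is the same for all items \cite[Theorem~6]{LMM}. To our knowledge, it has remained open whether either notion can be satisfied in general.

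Disagreement about signs causes the following difficulty. If we replace negative values by zero and run an algorithm for goods, an agent may receive items that she dislikes. Passing such an item to an agent who likes it can lower the least valuable good of the receiving bundle, and a third agent's guarantee may depend on exactly that good.

\subsection{Our Contributions}

Our two theorems hold for any number of equally entitled agents with additive valuations. They need no assumption on the signs or magnitudes of the values, or on the signs of the shares.

\begin{itemize}
\item Our main result is that a \textbf{\pmxz{} allocation always exists} and can be computed in strongly polynomial time (Theorem~\ref{thm:main}). We prove it for a stronger notion, \pavg, which uses the average of the least valuable goods instead of their maximum. This extends Theorems~4 and~6 of \cite{LMM} to all instances and strengthens their conclusions. It also answers the question in \cite[Section~6]{LMM} of whether a more demanding notion can be guaranteed for a mixed manna. Its special cases for goods and for bads are the PropAvg and PropX theorems.

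\item \textbf{\pmx{} is always compatible with non-wastefulness}, meaning that no transfer of a single item is a Pareto improvement (Theorem~\ref{thm:nw}). In this allocation every agent who holds a bad meets the PropX condition, so only agents without bads need the maximin good.
\end{itemize}

The authors of \cite{LMM} also ask about unequal entitlements. A small example shows that weighted \pmx{} allocations need not exist (Proposition~\ref{prop:weighted}). Our theorems do not guarantee Pareto-optimality or envy-freeness up to any item (EFX).

We build on the two algorithms known for goods. Theorem~\ref{thm:nw} uses the recursive decomposition of \cite{BGGS2}, with a new step that reroutes items between subproblems. One case of Theorem~\ref{thm:main} uses the idea from \cite{KM} of moving items into a distinguished bundle on which nobody's guarantee depends. With bads present, that bundle may be unacceptable to the agent left with it. We show that, after a suitable preprocessing, this obstacle arises only if all remaining agents agree that some good is very large. We then settle that case by a cut-and-choose step between two of them.

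\subsection{Other Related Work}

\paragraph{Mixed manna.} Envy-freeness up to one item is achievable for every additive mixed manna~\cite{ACIW}. So is proportionality up to one item together with Pareto-optimality~\cite{AMS}. These notions let an agent use the item most favorable to the inequality. Liu et al.~\cite{Survey} survey the area, and Garg and Sharma~\cite{GS} compare a large number of fairness notions.

\paragraph{EFX.} For restricted mixed goods, \cite{LMM} also obtains EFX when the items that everyone dislikes are identically ordered, and adds Pareto-optimality when they are identically valued. Unlike the \pmx{} results, these cannot extend to all instances, because He and Tao~\cite{HeTao} give additive bads with no EFX allocation.

\paragraph{Graphical instances.} Li, Sun and Wang~\cite{LSW} obtain PropM orientations of multigraphs whose edges are goods or bads. In their model each item is available to two agents, and an agent's share is half of her value for her incident edges.

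\subsection{Organization}

Section~\ref{sec:prelim} defines the model and the fairness notions. Section~\ref{sec:nw} proves Theorem~\ref{thm:nw}, which Section~\ref{sec:avg} uses for one case of Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists open questions, and Appendix~\ref{app:counter} rules out three possible strengthenings.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.} An instance consists of a set $N$ of $n\ge2$ agents, a set $M$ of $m$ items, and a rational value $v_{ij}$ for every $i\in N$ and $j\in M$. We write $v_i(S)=\sum_{j\in S}v_{ij}$, and use $S+j$ and $S-j$ for adding and deleting an element. Item $j$ is a \emph{good} for $i$ if $v_{ij}\ge0$ and a \emph{bad} otherwise. The \emph{cost} of a bad is $-v_{ij}$. The \emph{share} of $i$ is $\prop_i=v_i(M)/n$, which may have either sign. Our existence proofs apply unchanged to real values.

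\paragraph{Types of items.} Following \cite{LMM}, we place $j$ in $M^+$, $M^0$ or $M^-$ according to whether $\max_i v_{ij}$ is positive, zero or negative. The items of $M^-$ are the \emph{pure bads}.

\paragraph{Allocation.} An allocation $\x=(\x_i)_{i\in N}$ partitions $M$ into possibly empty bundles. It is \emph{non-wasteful} if the owner of each item of $M^+$ values it positively and the owner of each item of $M^0$ values it at zero. Equivalently, no transfer of one item helps some agent and hurts none.

\paragraph{Fairness notions.} For $i\in N$ and $S\subseteq M$, let
\[
\ell_i(S)=\min_{j\in S:\,v_{ij}\ge0}v_{ij},\qquad
\ell_i^+(S)=\min_{j\in S:\,v_{ij}>0}v_{ij},\qquad
b_i(S)=\min_{j\in S:\,v_{ij}<0}(-v_{ij}),
\]
where a minimum over no items is $0$. Agent $i$ meets the \emph{bad condition} in $\x$ if
\begin{equation}\label{eq:bad}
v_i(\x_i)+b_i(\x_i)\ge\prop_i.
\end{equation}
If she holds bads, this says that dropping any one of them brings her to her share. If she holds none, it says that she already has her share.

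\begin{definition}\label{def:pmx}
An allocation $\x$ is \emph{\pmx} if every agent $i$ meets the bad condition or satisfies
\begin{equation}\label{eq:max}
v_i(\x_i)+\max_{h\ne i}\ell_i^+(\x_h)\ge\prop_i.
\end{equation}
It is \emph{\pmxz} if the same holds with $\ell_i$ in place of $\ell_i^+$.
\end{definition}

Read literally, the condition on bads in \cite{LMM} is vacuous for an agent without bads. Definition~\ref{def:pmx} grants no such exemption, so our existence results hold under either reading.

\begin{definition}\label{def:avg}
An allocation $\x$ is \emph{proportional up to the average least good or any bad} (\pavg) if every agent $i$ meets the bad condition or the \emph{average condition}
\begin{equation}\label{eq:avg}
v_i(\x_i)+\frac1{n-1}\sum_{h\ne i}\ell_i(\x_h)\ge\prop_i.
\end{equation}
\end{definition}

\paragraph{Relating the notions.} An average is at most a maximum, and $\ell_i\le\ell_i^+$. Hence \pavg{} implies \pmxz, which implies \pmx. When all values are non-negative, \pavg{} is the PropAvg notion of \cite{KM}. When all values are negative, it is PropX.

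\section{Non-Wasteful \texorpdfstring{\pmx}{PropMX} for General Instances}\label{sec:nw}

In this section we combine \pmx{} with non-wastefulness. The same combination is impossible for \pmxz: the instance in \cite[Appendix~A.2]{LMM} has no non-wasteful \pmxz{} allocation. Part (b) below gives \pmxz{} with a weaker efficiency property.

\begin{theorem}\label{thm:nw}
Given any additive mixed manna instance, each of the following can be computed in strongly polynomial time:
\begin{enumerate}
\item[(a)] a non-wasteful \pmx{} allocation;
\item[(b)] a \pmxz{} allocation in which every item outside $M^-$ is a good for its owner.
\end{enumerate}
In both allocations, every agent who holds a bad meets the bad condition.
\end{theorem}

We prove the two parts together. For (a), say that $i$ \emph{wants} $j$ if $v_{ij}>0$, or if $j\in M^0$ and $v_{ij}=0$. For (b), say that $i$ wants $j$ if $v_{ij}\ge0$. In both cases the items that nobody wants are exactly the pure bads. Define additive valuations by
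\[
w_{ij}=\begin{cases}v_{ij}&\text{if $i$ wants $j$ or $j\in M^-$,}\\0&\text{otherwise.}\end{cases}
\]
Then $w_{ij}\ge v_{ij}$ always, and $w_{ij}\ge0$ for $j\notin M^-$.

For $\delta>0$, a set $S$ is a \emph{$\delta$-witness} for $i$ if it contains an item that she wants and every such item $j\in S$ has $w_{ij}\ge\delta$. In an allocation of some items to some agents, agent $i$ \emph{attains} a number $s$ if one of the following holds:
\begin{enumerate}
\item[(i)] $\x_i$ contains a pure bad, and $w_i(\x_i-c)\ge s$ for every pure bad $c\in\x_i$;
\item[(ii)] $\x_i$ contains no pure bad, and $w_i(\x_i)\ge s$;
\item[(iii)] $\x_i$ contains no pure bad, $\delta=s-w_i(\x_i)$ is positive, and another agent's bundle is a $\delta$-witness for $i$.
\end{enumerate}
An agent who attains $s$ also attains every smaller number. She continues to do so if further agents are added with their own bundles.

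\subsection{Cutting the Items and Grouping the Agents}

One agent, the \emph{divider}, first cuts the items into pieces. We combine the cut into prefixes from \cite{BGGS2} with the rule of assigning the costliest bad first, used in \cite{LiLiWu,LMM}.

\begin{lemma}\label{lem:cut}
Let $d\in N$, $Q\subseteq M$, $2\le k\le n$ and $s=w_d(Q)/k$. In strongly polynomial time, we can partition $Q$ into possibly empty pieces $Q_1,\dots,Q_k$ such that for every $t$:
\begin{enumerate}
\item if $Q_t$ contains a pure bad, then $w_d(Q_t-c)\ge s$ for every pure bad $c\in Q_t$;
\item if $Q_t$ contains no pure bad and $\delta=s-w_d(Q_t)>0$, then $t<k$ and $Q_{t+1}\cup\dots\cup Q_k$ is a $\delta$-witness for $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values in this proof refer to $w_d$. Let $G$ be the set of items in $Q$ that $d$ wants, listed by non-decreasing value, and let $a=w_d(G)/k$. Then $a\ge\max\{s,0\}$. For $t=1,\dots,k-1$, let $Q_t$ be the longest prefix of the remaining list that has value at most $a$. Let $Q_k$ be the rest of the list, which has value at least $a$. Add the items of $Q\setminus(G\cup M^-)$, all of value zero, to $Q_1$. Finally, go through the pure bads of $Q$ by non-increasing cost, adding each to a piece of currently largest value.

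Suppose that $Q_t$ receives a pure bad, and let $c^*$ be the last one. Just before $c^*$ was added, the value of $Q_t$ was at least the average value of the pieces. That average was at least $s$, since only negative items remained to be added. As $c^*$ is a least costly pure bad of $Q_t$, we have $w_d(Q_t-c)\ge w_d(Q_t-c^*)\ge s$ for every pure bad $c\in Q_t$.

Suppose instead that $Q_t$ receives no pure bad and $w_d(Q_t)<s$. Then $w_d(Q_t)<a$, so $t<k$. The first $t$ prefixes have total value less than $ta\le w_d(G)$, so they do not exhaust the list. The next item $j$ satisfies $w_d(Q_t)+w_{dj}>a\ge s$, and all later items of $G$ are at least as valuable as $j$. This proves the second property.
\end{proof}

Next we distribute the other agents over the pieces. The following lemma is the decomposition step of Baklanov et al.~\cite{BGGS2}, in a form that makes no reference to goods. We include their argument for completeness. For a set $I$ of indices, write $u_i(I)=\sum_{r\in I}u_i(r)$.

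\begin{lemma}\label{lem:group}
Suppose that each of $k-1$ agents has numbers $u_i(1),\dots,u_i(k)$ with sum zero. Call $(C,I)$ a \emph{group} if $C$ is a set of these agents, $I\subseteq\{1,\dots,k\}$, $|C|=|I|\ge1$, and $u_i(I)\ge0$ for all $i\in C$. In strongly polynomial time, we can find an index $t$ and groups that partition both the agents and the indices other than $t$, such that if $t<k$ then one group has index set $\{t+1,\dots,k\}$.
\end{lemma}

\begin{proof}
Starting from $t=1$, we maintain disjoint groups whose index sets partition $\{1,\dots,t-1\}$. Let $F$ be the set of the $k-t$ agents in no group, and let $J=\{t+1,\dots,k\}$. If $t=k$, we stop. If $t<k$ and $u_i(J)\ge0$ for all $i\in F$, we add the group $(F,J)$ and stop.

Otherwise, choose $f\in F$ with $u_f(J)<0$. Say that an agent $i$ \emph{approves} a group $(C,I)$ if $u_i(I)\ge0$. The \emph{reachable} groups form the smallest family that contains every group approved by $f$ or by a member of a group in the family.

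Suppose that a member $h$ of a reachable group has $u_h(J)\ge0$. Take a shortest sequence $f=f_0,f_1,\dots,f_p=h$ in which $f_{r-1}$ approves the group of $f_r$ for each $r$. These $p$ groups are distinct. Replace each $f_r$ by $f_{r-1}$ in its group, and move $h$ to $F$. The groups remain valid, and one fewer agent $i\in F$ has $u_i(J)<0$.

If there is no such $h$, let $C$ consist of $f$ and the members of the reachable groups, and let $I$ consist of $t$ and the indices of those groups. Every $i\in C$ has a negative sum on $J$ and on the index set of every unreachable group. These sets partition the complement of $I$, so $u_i(I)>0$. We replace the reachable groups by the single group $(C,I)$ and increase $t$ by one.

For each $t$ the first kind of step occurs fewer than $k$ times. Thus there are $O(k^2)$ steps, each requiring one graph search.
\end{proof}

\subsection{The Recursive Algorithm}

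Call a pair $(A,Q)$ with $\emptyset\ne A\subseteq N$ and $Q\subseteq M$ \emph{closed} if every item of $Q\setminus M^-$ is wanted by an agent of $A$. The subproblems given by Lemma~\ref{lem:group} need not be closed, so Algorithm~\ref{alg:divide} reroutes items before it recurses. The divider has first claim on every rerouted item, and this protects her witness.

\begin{algorithm}[ht]
\caption{$\textsc{Divide}(A,Q)$}\label{alg:divide}
\textbf{Input:} A closed pair $(A,Q)$\\
\textbf{Output:} An allocation of $Q$ to $A$
\begin{algorithmic}[1]
\If{$|A|=1$} give $Q$ to the agent of $A$ and \Return
\EndIf
\State $k\gets|A|$; choose $d\in A$ and compute $Q_1,\dots,Q_k$ by Lemma~\ref{lem:cut}
\State Apply Lemma~\ref{lem:group} to $A-d$ with $u_i(r)=w_i(Q_r)-w_i(Q)/k$, obtaining $t$ and groups
\State Form the \emph{part} $(\{d\},Q_t)$, and a part $(C,\bigcup_{r\in I}Q_r)$ for each group $(C,I)$
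\For{each $j\in Q\setminus M^-$ that no agent of its part wants} \Comment{Rerouting}
\If{$d$ wants $j$} move $j$ to the part of $d$
\Else{} move $j$ to the part of any agent of $A$ who wants it
\EndIf
\EndFor
\State Give $d$ the items of her part, and call \textsc{Divide} on every other part
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:divide}
On a closed pair $(A,Q)$, Algorithm~\ref{alg:divide} gives each item of $Q\setminus M^-$ to an agent who wants it, and every $i\in A$ attains $w_i(Q)/|A|$.
\end{lemma}

\begin{proof}
We use induction on $k=|A|$. For $k=1$, the agent satisfies (i) or (ii), and she wants all of $Q\setminus M^-$ because the pair is closed.

Let $k\ge2$. After rerouting every part is closed, so the first assertion follows by induction. An item that leaves a part has $w$-value zero for all agents of that part, and an item that enters has non-negative $w$-value for them. Hence rerouting does not lower any agent's $w$-value for her own part. If $i\ne d$ lies in the part $(C,Q')$ after rerouting, Lemma~\ref{lem:group} therefore gives $w_i(Q')/|C|\ge w_i(Q)/k$. By induction she attains $w_i(Q)/k$.

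Now consider $d$, and put $s=w_d(Q)/k$. Pure bads are never rerouted. If $Q_t$ contains one, she satisfies (i) by Lemma~\ref{lem:cut}. If it contains none and $w_d(Q_t)\ge s$, she satisfies (ii). In the remaining case $\delta=s-w_d(Q_t)>0$, and $S=Q_{t+1}\cup\dots\cup Q_k$ is a $\delta$-witness for her. Before rerouting, $S$ is the item set of a single part.

Every rerouted item that $d$ wants goes to $d$. If one of these comes from $S$, she gains at least $\delta$ and satisfies (ii). Otherwise that part neither gains nor loses an item that she wants. After the recursive call, any bundle of that part containing an item she wants is a $\delta$-witness for her, and there is at least one such bundle. Her final shortfall is at most $\delta$, so she attains $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nw}]
Run Algorithm~\ref{alg:divide} on the closed pair $(N,M)$. Each call fixes the bundle of one agent, so there are $n$ calls and the running time is strongly polynomial. By Lemma~\ref{lem:divide}, each item outside $M^-$ is wanted by its owner. This is non-wastefulness in (a) and the stated property in (b). It also shows that $v_i$ and $w_i$ agree on $\x_i$, and that the bads held by $i$ are pure bads.

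Each agent $i$ attains $\prop_i$, since $\prop_i\le w_i(M)/n$. If she holds a bad, (i) gives the bad condition. Otherwise she has her share, or some other bundle $\x_h$ is a $\delta$-witness with $\delta=\prop_i-v_i(\x_i)>0$. In (b) this says that $\ell_i(\x_h)\ge\delta$. In (a), the bundle $\x_h$ contains an item that she values positively, and she wants all such items, so $\ell_i^+(\x_h)\ge\delta$.
\end{proof}

\section{\texorpdfstring{\pavg}{PropAvgX0} for General Instances}\label{sec:avg}

We now prove our main result.

\begin{theorem}\label{thm:main}
Given any additive mixed manna instance, a \pavg{} allocation, and hence a \pmxz{} allocation, can be computed in strongly polynomial time. If some agent has a positive share, then all but at most one of the agents meet the average condition in this allocation.
\end{theorem}

Algorithm~\ref{alg:main} computes the allocation. When no share is positive, Theorem~\ref{thm:nw} is already sufficient. Otherwise the algorithm has two phases. Phase~1 hands out single goods. Each of them contributes to the average condition of the other agents, and a \emph{threshold} $\theta_i$ records how much agent $i$ still needs. The phase always leaves an agent with a positive threshold and an empty bundle. Phase~2 uses such agents to place the remaining items, including all pure bads.

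\begin{algorithm}[ht]
\caption{\pavg{} for a Mixed Manna}\label{alg:main}
\textbf{Input:} An additive mixed manna instance\\
\textbf{Output:} An allocation $\x$
\begin{algorithmic}[1]
\If{$\prop_i\le0$ for all $i\in N$} \Return the allocation of Theorem~\ref{thm:nw}(b)
\EndIf
\Statex \textit{Phase 1: Allocating single goods \dotfill}
\State $\x_i\gets\emptyset$ and $\theta_i\gets\prop_i$ for all $i\in N$
\State $R\gets M$; $H\gets\{i\in N:\theta_i>0\}$
\While{there are distinct $i,h\in H$ and $g\in R$ with $v_{ig}\ge\theta_i$ and $v_{hg}<(n-1)\theta_h$}
\State $\x_i\gets\{g\}$; $R\gets R-g$
\State $\theta_k\gets\theta_k-\max\{v_{kg},0\}/(n-1)$ for all $k\in N$
\State $H\gets\{k\in H-i:\theta_k>0\}$
\EndWhile
\Statex \textit{Phase 2: Allocating $R$ \dotfill}
\If{$|H|=1$} give $R$ to the agent of $H$
\ElsIf{some $g\in R$ has $v_{ig}\ge(n-1)\theta_i$ for all $i\in H$} allocate $R$ by Lemma~\ref{lem:huge}
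\Else{} allocate $R$ by Algorithm~\ref{alg:pool}
\EndIf
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

\subsection{Allocating Single Goods}

Assume that some share is positive. Let $a_1,\dots,a_q$ be the agents who receive an item in Phase~1, in order. We call them \emph{served}. From now on, $H$, $R$ and $\theta_i$ denote the values at the end of Phase~1.

Say that $i$ is \emph{supported by} a set $K\subseteq N-i$ if
\[
v_i(\x_i)+\frac1{n-1}\sum_{h\in K}\ell_i(\x_h)\ge\prop_i.
\]
Since $\ell_i\ge0$, a supported agent meets the average condition. Moreover $\ell_i(\{g\})=\max\{v_{ig},0\}$, so at the end of Phase~1
\begin{equation}\label{eq:theta}
\theta_i=\prop_i-\frac1{n-1}\sum_{t=1}^q\ell_i(\x_{a_t}).
\end{equation}
As long as the served agents' bundles stay fixed, an unserved agent $i$ who receives value at least $\theta_i$ is therefore supported by them.

\begin{lemma}\label{lem:phase1}
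At the end of Phase~1, $H\ne\emptyset$, $M^-\subseteq R$, and the following hold.
\begin{enumerate}
\item Each $a_t$ is supported by $\{a_1,\dots,a_{t-1}\}$. Each unserved agent outside $H$ is supported by the served agents.
\item Every $i\in H$ satisfies
\begin{equation}\label{eq:rest}
v_i(R)\ge\prop_i+(n-1)\theta_i\ge n\theta_i>0.
\end{equation}
\item If $|H|\ge2$, then either some $g\in R$ is \emph{huge}, meaning that $v_{ig}\ge(n-1)\theta_i$ for all $i\in H$, or every $j\in R$ is \emph{small}, meaning that $v_{ij}<\theta_i$ for all $i\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially $H$ is nonempty. In each iteration the threshold of $h$ stays positive, so $H$ stays nonempty. Each allocated item has positive value for its recipient, so $M^-\subseteq R$.

When $a_t$ is served, her item is worth at least her current threshold, which says that $a_1,\dots,a_{t-1}$ support her. Thresholds never increase, so an unserved agent outside $H$ has a non-positive threshold, and her empty bundle suffices. This proves the first property.

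For $i\in H$, equation~\eqref{eq:theta} gives $\theta_i\le\prop_i$ and
\[
v_i(M\setminus R)\le\sum_{t=1}^q\ell_i(\x_{a_t})=(n-1)(\prop_i-\theta_i).
\]
Subtracting from $v_i(M)=n\prop_i$ yields \eqref{eq:rest}.

Finally, let $|H|\ge2$, and suppose that $v_{ig}\ge\theta_i$ for some $i\in H$ and $g\in R$. Since the loop has ended, every $h\in H-i$ has $v_{hg}\ge(n-1)\theta_h\ge\theta_h$. Exchanging the roles of $i$ and one such $h$ gives $v_{ig}\ge(n-1)\theta_i$ as well. Thus $g$ is huge.
\end{proof}

\subsection{Instances with a Huge Good}

Let $g$ be huge. For every $T\subseteq M^-$ and $k\in H$,
\begin{equation}\label{eq:huge}
\ell_k(T+g)=v_{kg}\ge(n-1)\theta_k.
\end{equation}
So if an agent of $H$ receives $T+g$, then she and the served agents support every other agent of $H$ who has an empty bundle. It remains to find owners for the other items without destroying this support.

\begin{lemma}\label{lem:huge}
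Suppose that $|H|\ge2$ and $g\in R$ is huge. In strongly polynomial time, we can allocate $R$ so that the result is \pavg{} and all but at most one of the agents meet the average condition.
\end{lemma}

\begin{proof}
Fix distinct agents $i,h\in H$.

\emph{Case 1: $v_i(M^-+g)\ge\prop_i$.} Give $M^-+g$ to $i$. List the agents as $a_1,\dots,a_q,i$, followed by the rest in any order. By Lemma~\ref{lem:phase1}, equation~\eqref{eq:huge} and the case assumption, every agent is now supported by her predecessors in the list.

No unallocated item is a pure bad. Give each of them to the last agent in the list for whom it is a good. This lowers no agent's value for her own bundle. If an item goes to a predecessor of an agent $k$, it is a bad for $k$, so it does not change $\ell_k$ of that bundle. Hence every agent remains supported by her predecessors.

\emph{Case 2: $v_i(M^-+g)<\prop_i$.} List $M^-$ by non-increasing cost to $i$. Let $T$ be the shortest, possibly empty, prefix with $v_i(T+g)<\prop_i$. Put $Y=T+g$ and $Z=R\setminus Y$. Agent $h$ takes whichever of $Y$ and $Z$ she prefers, and $i$ takes the other.

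The agents outside $H$ remain supported by Lemma~\ref{lem:phase1}, and those in $H\setminus\{i,h\}$ are supported by \eqref{eq:huge}. By \eqref{eq:rest}, agent $h$ receives at least $v_h(R)/2\ge\theta_h$, so she is supported too. For $i$ there are three possibilities.
\begin{itemize}
\item She receives $Z$. Then $v_i(Z)>v_i(R)-\prop_i\ge(n-1)\theta_i\ge\theta_i$, so she is supported.
\item She receives $Y$, and $T=\emptyset$. Then $v_i(Y)=v_{ig}\ge\theta_i$, so she is supported.
\item She receives $Y$, and $T\ne\emptyset$. The last item $c$ of $T$ is a least costly bad in $Y$. By the choice of $T$ we have $v_i(Y-c)\ge\prop_i$, so she meets the bad condition.\qedhere
\end{itemize}
\end{proof}

\subsection{Instances with Small Items}

Suppose now that every item of $R$ is small. This bounds values only from above, so $R$ may contain arbitrarily costly bads. We divide $R$ among $H$ by adapting the method of Kobayashi and Mahara~\cite{KM}. The unallocated items form a \emph{pool}. An agent with no bundle either takes the pool, or takes over another agent's bundle and moves one of its items to the pool. The averaging argument below follows their Lemma~10.

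The method needs a quantity that does not decrease when a bundle shrinks. The function $\ell_i$ does not have this property, since it drops to zero when a bundle loses its last good. For nonempty $S$, we therefore use
\[
\mu_i(S)=\max\Bigl\{0,\ \min_{j\in S}v_{ij}\Bigr\}.
\]
This is $0$ if $S$ contains a bad for $i$, and is $\ell_i(S)$ otherwise. Hence $0\le\mu_i(S)\le\ell_i(S)$. Also, $\mu_i(S')\ge\mu_i(S)$ whenever $\emptyset\ne S'\subseteq S$.

\begin{algorithm}[ht]
\caption{Allocating Small Items}\label{alg:pool}
\textbf{Input:} $H$, $R$ and thresholds from Phase~1, with all items of $R$ small\\
\textbf{Output:} An allocation of $R$ to $H$
\begin{algorithmic}[1]
\State $P\gets R$
\While{some $i\in H$ has $\x_i=\emptyset$}
\State $K\gets\{h\in H:\x_h\ne\emptyset\}$; $\sigma\gets\sum_{h\in K}\mu_i(\x_h)$
\If{$v_i(P)+\frac{\sigma}{n-1}\ge\theta_i$}\label{line:test}
\State $\x_i\gets P$; $P\gets\emptyset$ \Comment{Pool step}
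\Else
\State Choose $h\in K$ with $v_i(\x_h)-\mu_i(\x_h)+\frac{\sigma-\mu_i(\x_h)}{n-1}\ge\theta_i$\label{line:choose}
\State Let $j\in\x_h$ minimize $v_{ij}$
\State $\x_i\gets\x_h-j$; $\x_h\gets\emptyset$; $P\gets P+j$ \Comment{Takeover step}
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:small}
If every item of $R$ is small, Algorithm~\ref{alg:pool} allocates all of $R$ in at most $n(m+1)$ iterations. Afterwards every agent meets the average condition.
\end{lemma}

\begin{proof}
Throughout, $P$ and the bundles of $H$ partition $R$. Consider an iteration for agent $i$, and let $r=|K|\le n-1$. Since all items are small and $\theta_i>0$, each $\mu_i(\x_h)$ with $h\in K$ is less than $\theta_i$. Thus
\begin{equation}\label{eq:sigma}
\frac{\sigma}{n-1}<\theta_i.
\end{equation}

We first show that the iteration can be carried out. Add the left side of the test in Line~\ref{line:test} to the left sides in Line~\ref{line:choose} for all $h\in K$. By \eqref{eq:rest} and \eqref{eq:sigma}, these $r+1$ numbers have sum
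\[
v_i(R)-\sigma+\frac{r\sigma}{n-1}
=v_i(R)-(n-1-r)\frac{\sigma}{n-1}
\ge n\theta_i-(n-1-r)\theta_i=(r+1)\theta_i.
\]
One of them is therefore at least $\theta_i$. So if the test fails, a suitable $h$ exists.

Next we show that after every iteration, with $K$ denoting the current set of agents of $H$ who have nonempty bundles,
\begin{equation}\label{eq:inv}
v_k(\x_k)+\frac1{n-1}\sum_{k'\in K-k}\mu_k(\x_{k'})\ge\theta_k\qquad\text{for all }k\in K.
\end{equation}
In a pool step, the inequality for $i$ is the test in Line~\ref{line:test}. In a takeover step, it follows from Line~\ref{line:choose}, because the removed item has $v_{ij}\le\mu_i(\x_h)$. In both cases the new bundle of $i$ is worth at least $\theta_i-\sigma/(n-1)$ to her. This is positive by \eqref{eq:sigma}, so the bundle is nonempty. Now consider any other agent who keeps her bundle. A pool step adds a non-negative term to her sum. A takeover step replaces one bundle by a nonempty subset, which cannot lower the corresponding term. Hence \eqref{eq:inv} is preserved.

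A pool step increases $|K|$ by one. A takeover step preserves $|K|$ and increases $|P|$ by one. There are thus at most $n$ pool steps and at most $m$ consecutive takeover steps. A takeover step leaves $h$ with an empty bundle, so the last iteration is a pool step. The algorithm therefore ends within $n(m+1)$ iterations, with $P=\emptyset$ and $K=H$.

Since $\mu_k\le\ell_k$, equations \eqref{eq:theta} and \eqref{eq:inv} give the average condition for every $k\in H$. The agents outside $H$ remain supported by Lemma~\ref{lem:phase1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no share is positive. In the allocation of Theorem~\ref{thm:nw}(b), an agent who holds a bad meets the bad condition. Any other agent $i$ has $v_i(\x_i)\ge0\ge\prop_i$. The allocation is therefore \pavg.

Suppose that some share is positive. If Phase~1 ends with $H=\{i\}$, then $i$ receives $v_i(R)\ge\prop_i$ by \eqref{eq:rest}, and everyone else is supported by Lemma~\ref{lem:phase1}. If it ends with $|H|\ge2$, then Lemma~\ref{lem:phase1} shows that Lemma~\ref{lem:huge} or Lemma~\ref{lem:small} applies. In each case the allocation is \pavg, and at most one agent fails the average condition.

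Phase~1 has fewer than $n$ iterations, and each branch of the algorithm performs a number of arithmetic operations and comparisons that is polynomial in $n$ and $m$. Every number used is a linear combination of input values whose rational coefficients have $O(\log(n+m))$ bits. Hence the algorithm is strongly polynomial.
\end{proof}

\section{Discussion}\label{sec:discussion}

For additive valuations and equal entitlements, \pmxz{} needs no agreement among the agents about signs or values. Even its averaged form can always be computed efficiently.

Our two theorems produce different allocations. It would be interesting to know whether one allocation can be non-wasteful and satisfy Definition~\ref{def:avg} with $\ell_i^+$ in place of $\ell_i$. A second question is whether the coefficient $1/(n-1)$ in \eqref{eq:avg} can be lowered to $1/n$ for every mixed manna. For goods, that coefficient gives the average-EFX notion of \cite{BGGS1}. Finally, we have not resolved the question from \cite{LMM} of whether PropM is compatible with Pareto-optimality for goods.

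\appendix
\section{Counterexamples}\label{app:counter}

\subsection{Non-Existence of Weighted \texorpdfstring{\pmx}{PropMX}}

Given positive entitlements $e_i$ with sum one, \emph{weighted \pmx} is Definition~\ref{def:pmx} with the share $e_iv_i(M)$ in place of $\prop_i$.

\begin{proposition}\label{prop:weighted}
There is an instance with three agents, three items and strictly positive values that has no weighted \pmx{} allocation.
\end{proposition}

\begin{proof}
Take the following instance.
\[
\begin{array}{|c|ccc|c|c|}
\hline
\text{agent}&g_1&g_2&g_3&\text{entitlement}&\text{share}\\
\hline
1&22&1&1&1/8&3\\
2&1&22&1&1/8&3\\
3&1&1&1&3/4&9/4\\
\hline
\end{array}
\]
There are no bads, so every agent must satisfy \eqref{eq:max} with her weighted share. If agent $3$ has at most one good, the left side is at most $2<9/4$. She therefore has at least two goods, and by symmetry we may assume that one of them is $g_1$. Agent $1$ then has value at most $1$. Every nonempty bundle contains a good other than $g_1$, so her maximin good is worth at most $1$. Her left side is at most $2<3$.
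\end{proof}

\subsection{Requiring Both Conditions}

One could ask that every agent with a bad meet \eqref{eq:bad}, and also that every agent with a positively valued item outside her bundle meet \eqref{eq:max}. Conjunctive definitions of this kind are studied by Garg and Sharma~\cite{GS}, and we claim no novelty for the following example of their infeasibility.

Three identical agents divide five bads of value $-3$ and one good of value $1$, so each share is $-14/3$. An agent with three or more bads has value at most $-5$ after dropping one, and fails \eqref{eq:bad}. If there is no such agent, two agents have two bads each, and one of them lacks the good. Adding the good brings her only to $-5$, so she fails \eqref{eq:max}.

\subsection{Coefficients below \texorpdfstring{$1/n$}{1/n}}

Suppose that the only item has value $1$ for everyone. An agent $i$ who does not receive it has value $0$, share $1/n$, and $\sum_{h\ne i}\ell_i(\x_h)=1$. Hence the coefficient in \eqref{eq:avg} cannot be smaller than $1/n$, and the one in Theorem~\ref{thm:main} is within a factor $n/(n-1)$ of the best possible.

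\end{document}
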